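# Recovering Poisson Maximum Likelihood Estimates with Iterative Proportional Fitting: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) is often used to reconstruct a dynamic network from a time-aggregated network and the current row and column sums. Chang, Koehler, Qu, Leskovec and Ugander (2024) justified this practice by showing that the limits of IPF are exactly the maximum likelihood estimates of a biproportional Poisson model. Their proof relies on entropy duality and on the convergence theory of coordinate descent. We give a self-contained proof that includes convergence of the scaling factors, for every sparsity pattern and every positive start. Its core is a single identity: in each round of IPF, a fixed positive linear combination of the column factors drops by a sum of squares, with one square for each edge of the network. No duality, entropy projection, spectral estimate or subsequence argument is needed. We also give a brief proof of the same authors' bound on the expected estimation error, with a smaller constant.

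## 1. Introduction

In mobility and transportation data, the hourly traffic leaving and entering each location is often known, while traffic between pairs of locations is reported only over long periods. IPF (Deming & Stephan, 1940), or Sinkhorn's algorithm, fills the gap by alternately rescaling the rows and columns of the aggregated network to match the hourly totals. The main theorem of Chang et al. (2024, Theorem 3.1) explains what this computes. Whenever a finite rescaling with the right totals exists, IPF returns the maximum likelihood estimates (MLEs) of a Poisson network model.

Writing down the likelihood is the easy part of that theorem. The substantial part is that IPF converges to a maximizer, which Chang et al. import from the optimization literature. Moreover, the theorem concerns the scaling factors themselves, which are not unique, so convergence of the scaled matrix does not settle it. How much is needed to prove the whole statement?

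In this work, we show that expanding one square is enough. The hypothesis supplies a solution, and we measure the scaling factors relative to it. This assigns a positive number to each node of the network. The MLEs are the assignments that agree across every edge, and IPF replaces each number by a mean of its neighbors. A telescoping identity then forces the disagreement across each edge to zero. Section 3 states the theorem, and Appendix A proves it without citing any result on IPF. Section 4 treats the estimation error, independently of the main proof.

## 2. Related Work

**Convergence of IPF.** Idel (2016) surveys the many known proofs. Chang et al. (2024) use Sion's minimax theorem to identify their likelihood with the dual of a Kullback–Leibler projection, and cite Luo & Tseng (1992) for the behavior of IPF on that dual. Qu et al. (2023) quantify this route through strong convexity. Csiszár (1975) telescopes a Pythagorean identity for relative entropy, extracts a subsequence and identifies its limit. Pukelsheim (2014) tracks the $\ell_1$ error of the marginals, and Brossard & Leuridan (2018) study products of stochastic matrices. These last three works focus on the scaled matrices, and also cover cases without a finite scaling, which lie outside the theorem considered here.

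Berman (2017, Theorem 2.8) proves convergence of the factors themselves for strictly positive kernels. His argument has three stages: strict monotonicity of two functionals, convergence modulo constants by compactness and uniqueness, and convergence of the constant.

**IPF as averaging.** The closest work is He (2026), who uses the same change of variables as we do, for doubly stochastic scalings with second singular value $s_2<1$. He combines arithmetic–harmonic mean inequalities, a spectral estimate and a moment inequality. Together these show that the scale-invariant potential $\langle y^2\rangle\langle y^{-2}\rangle-1$, where brackets denote averages, contracts by a factor $(1+s_2^4)/2$. This gives a rate, which we do not seek.

Tracking minima and maxima along IPF goes back to Sinkhorn (1964). Trapping iterated means in nested intervals is the classical argument for Gauss's arithmetic–geometric mean, and Pasteczka (2022) gives a general convergence theorem for means iterated on graphs.

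Our contribution is to close the averaging argument with identity (4) below, which we have not seen used for IPF. It replaces the compactness and contraction steps of these proofs, and it applies directly to rectangular matrices with zeros and arbitrary positive marginals.

**Log-linear models.** The link between matching marginals and maximizing a Poisson likelihood is classical (Birch, 1963). Our two likelihood computations are the standard deviance formula and the factorization used by Chang et al. We claim no novelty for them.

## 3. Biproportional Poisson Model: IPF as Repeated Averaging

In this section, we recall the algorithm and the model, then state the theorem and the idea of its proof. We fix one time step and write $(Y,X,p,q,a,b)$ for the quantities $(X^{(t)},\bar X,p^{(t)},q^{(t)},d^0,d^1)$ of Chang et al.

**Matrix balancing and IPF.** Let $X$ be a nonnegative $m\times n$ matrix, and let $p\in\mathbb R^m$ and $q\in\mathbb R^n$ be positive vectors. A *finite solution* of the matrix balancing problem is a pair of positive vectors $(a,b)$ such that the matrix $(a_iX_{ij}b_j)$ has row sums $p$ and column sums $q$. From a positive start $b(0)$, usually all ones, IPF repeats the round

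$$
a_i(k+1)=\frac{p_i}{\sum_j X_{ij}\,b_j(k)},\qquad
b_j(k+1)=\frac{q_j}{\sum_i X_{ij}\,a_i(k+1)}. \tag{1}
$$

Let $G$ be the bipartite graph on the rows and columns with edge set $E=\{(i,j):X_{ij}>0\}$. It need not be connected.

**The network model.** In the biproportional Poisson model with parameters $u\in\mathbb R^m$ and $v\in\mathbb R^n$, the network $Y$ vanishes off $E$ and has independent entries

$$
Y_{ij}\sim\operatorname{Poisson}\big(X_{ij}e^{u_i-v_j}\big),\qquad (i,j)\in E. \tag{2}
$$

One observes $X$, together with the row sums $p$ and column sums $q$ of $Y$. Define

$$
\ell(u,v)=\sum_i p_iu_i-\sum_j q_jv_j-\sum_{ij}X_{ij}e^{u_i-v_j}. \tag{3}
$$

**Theorem 3.1** (Chang et al., 2024). *Suppose that the balancing problem for $(X,p,q)$ has a finite solution.*

1. *From every positive start, $(a(k),b(k))$ converges to a pair of positive vectors.*
2. *A positive pair $(a,b)$ is a limit of IPF if and only if $(\log a,-\log b)$ maximizes $\ell$. The maximizers are obtained from any one of them by adding a constant to $(u,v)$ on each connected component of $G$.*
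3. *Up to a constant, $\ell$ is the log-likelihood of model (2), whether one observes $Y$ or only $(p,q)$. Maximizing it is maximum likelihood estimation in a Poisson regression, and $(p,q)$ is a sufficient statistic.*

Since the maximizer is never unique, "a limit" in part 2 means a limit from some positive start. The theorem also covers any fixed start, such as all ones: the MLEs are exactly the limit of that run, up to the unidentifiable constants in part 2.

We prove Theorem 3.1 in Appendix A. Let $(a^\circ,b^\circ)$ be a finite solution and $M$ the corresponding balanced matrix, and put $x_i=a_i^\circ/a_i$ and $y_j=b_j/b_j^\circ$. A round of IPF takes arithmetic means of $y$ to get $x'$, then harmonic means of $x'$ to get $y'$. The proof rests on the identity

$$
\sum_j q_jy_j-\sum_j q_jy'_j=\sum_{(i,j)\in E}M_{ij}\,\frac{(x'_i-y'_j)^2}{x'_i}. \tag{4}
$$

**Implications of the identity.** The left side of (4) telescopes. The right side measures disagreement across edges, which is exactly what separates a parameter from being an MLE. We therefore never need to convert a small error in the marginals into a small error in the factors. We also never normalize the iterates, because means cannot leave the range of their inputs.

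## 4. Estimation Error of the MLE

Chang et al. also bound the distance from the MLE to the true parameters (their Theorem 4.1). Suppose now that $G$ is connected, and let $\lambda>0$ be the second-smallest eigenvalue of its Laplacian with edge weights $X_{ij}$. The following is their bound, with the constant $8$ replaced by $2$.

**Theorem 4.1.** *Let $Y$ follow (2) with parameters $\theta^*=(u^*,v^*)$, where $\|\theta^*\|_\infty\le B$, and put $\kappa=\sum_{ij}X_{ij}e^{u_i^*-v_j^*}$. Let $\mathcal B$ be the event that $\ell$ has a maximizer $\hat\theta$ with $\|\hat\theta\|_\infty\le B$ and $\hat\theta-\theta^*\perp\mathbf 1$. Then*

$$
\mathbb E\big[\|\hat\theta-\theta^*\|_2^2\,\mathbf 1_{\mathcal B}\big]\le\frac{2e^{4B}\kappa}{\lambda^2}.
$$

The proof is in Appendix B. It keeps their variance computation, and replaces their Hessian lemma and Taylor expansion by a scalar inequality on each edge.

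## 5. Conclusion

The equivalence between IPF and Poisson maximum likelihood follows from a change of variables, the inequality $\log r\le r-1$, and one telescoping sum of squares. The argument uses the assumed finite solution as its reference point. It leaves open whether a similar identity handles the boundary case, where the scaled matrices converge but the factors do not.

## References

- Berman, R. J. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. arXiv:1712.03082, 2017.
- Birch, M. W. Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. B*, 25:220–233, 1963.
- Brossard, J. and Leuridan, C. Iterated proportional fitting procedure and infinite products of stochastic matrices. *Séminaire de Probabilités XLIX*, 2018. arXiv:1606.09126.
- Chang, S., Koehler, F., Qu, Z., Leskovec, J., and Ugander, J. Inferring dynamic networks from marginals with iterative proportional fitting. *ICML*, 2024. arXiv:2402.18697.
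- Csiszár, I. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3:146–158, 1975.
- Deming, W. E. and Stephan, F. F. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 11:427–444, 1940.
- He, K. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.
- Idel, M. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.
- Luo, Z.-Q. and Tseng, P. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 72:7–35, 1992.
- Pasteczka, P. Invariance property for extended means. arXiv:2207.05439, 2022.
- Pukelsheim, F. Biproportional scaling of matrices and the iterative proportional fitting procedure. *Ann. Oper. Res.*, 215:269–283, 2014.
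- Qu, Z., Galichon, A., Gao, W., and Ugander, J. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.
- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35:876–879, 1964.

# Appendix

## A. Proof of Theorem 3.1

Fix a finite solution $(a^\circ,b^\circ)$ and put $M_{ij}=a_i^\circ X_{ij}b_j^\circ$. Then $M$ has support $E$, row sums $p$ and column sums $q$. In particular, $X$ has no zero row or column, so the iterates (1) are defined and positive.

We describe a positive pair $(a,b)=(e^u,e^{-v})$ by the coordinates

$$
x_i=a_i^\circ/a_i,\qquad y_j=b_j/b_j^\circ .
$$

Call the pair *flat* if $x_i=y_j$ for every $(i,j)\in E$. Since $\log x=u^\circ-u$ and $\log y=v^\circ-v$, this says that $(u-u^\circ,v-v^\circ)$ is constant on each component of $G$.

**The maximizers are the flat pairs.** Put $r_{ij}=y_j/x_i$. Then $X_{ij}e^{u_i-v_j}=M_{ij}r_{ij}$ and $\log r_{ij}=(u_i-u_i^\circ)-(v_j-v_j^\circ)$. Because $M$ has marginals $p$ and $q$,

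$$
\ell(u^\circ,v^\circ)-\ell(u,v)=\sum_{(i,j)\in E}M_{ij}\,(r_{ij}-1-\log r_{ij}).
$$

Each term is nonnegative, and vanishes exactly when $r_{ij}=1$.

**The limits of IPF are the flat pairs.** In the new coordinates, a round $(x,y)\mapsto(x',y')$ of (1) reads

$$
x'_i=\sum_j\frac{M_{ij}}{p_i}\,y_j,\qquad
\frac1{y'_j}=\sum_i\frac{M_{ij}}{q_j}\,\frac1{x'_i}. \tag{5}
$$

Each new value is thus a weighted arithmetic or harmonic mean of the values at neighboring nodes. A flat pair is therefore fixed, and is the limit of the run started from it.

Conversely, take any positive start. Since (5) acts on each component separately, we may assume that $G$ is connected. Let $I_k=[\min_j y_j(k),\max_j y_j(k)]$. A mean lies in the range of its inputs, so all entries of $x(k+1)$ and $y(k+1)$ lie in $I_k$. Hence $(0,\infty)\supset I_0\supseteq I_1\supseteq\cdots$.

By (5), we have $\sum_i p_ix'_i=\sum_j q_jy_j$ and $\sum_i M_{ij}/x'_i=q_j/y'_j$. Expanding the square now gives identity (4):

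$$
\sum_{ij}M_{ij}\frac{(x'_i-y'_j)^2}{x'_i}
=\sum_i p_ix'_i-2\sum_j q_jy'_j+\sum_j (y'_j)^2\,\frac{q_j}{y'_j}
=\sum_j q_jy_j-\sum_j q_jy'_j .
$$

Summing over the rounds and using $x_i(k)\le\max I_0$, we obtain

$$
\sum_{k\ge1}\ \sum_{(i,j)\in E}M_{ij}\big(x_i(k)-y_j(k)\big)^2\le(\max I_0)\sum_j q_jy_j(0)<\infty .
$$

So $x_i(k)-y_j(k)\to0$ on every edge. Any two columns are joined by a path, so the length of $I_k$ tends to zero. The nested intervals therefore shrink to a point $c>0$, and every $x_i(k)$ and $y_j(k)$ tends to $c$. Thus IPF converges to a positive flat pair. This proves parts 1 and 2.

**The function $\ell$ is the log-likelihood.** For a nonnegative integer matrix $Z$ supported in $E$ with marginals $(p,q)$, multiplying the Poisson probabilities gives

$$
\Pr(Y=Z)=e^{\ell(u,v)}\prod_{(i,j)\in E}\frac{X_{ij}^{Z_{ij}}}{Z_{ij}!}.
$$

Summing over the finitely many such $Z$ shows that the probability of the observed marginals is also $e^{\ell(u,v)}$ times a positive factor free of $(u,v)$. The ratio of the two probabilities does not depend on $(u,v)$, which is sufficiency.

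Finally, for $(i,j)\in E$,

$$
\log\mathbb E\,Y_{ij}=\log X_{ij}+\big\langle(\mathbf e_i,-\mathbf e_j),(u,v)\big\rangle ,
$$

where $\mathbf e_i$ and $\mathbf e_j$ are standard basis vectors. So (2) is the Poisson regression with features $(\mathbf e_i,-\mathbf e_j)$ and offsets $\log X_{ij}$. By the formula for $\Pr(Y=Z)$, every response table with marginals $(p,q)$ gives it the objective $\ell$, up to a constant. This proves part 3. ∎

## B. Proof of Theorem 4.1

Work on $\mathcal B$. Write $\delta=(\alpha,\beta)=\hat\theta-\theta^*$, and let $\hat\Lambda$ and $\Lambda^*$ be the matrices of Poisson rates at $\hat\theta$ and $\theta^*$. The equation $\nabla\ell(\hat\theta)=0$ says that $\hat\Lambda$ has marginals $(p,q)$, while $\Lambda^*$ has marginals $(\mathbb Ep,\mathbb Eq)$. Put $\xi=(p-\mathbb Ep,\ \mathbb Eq-q)$.

For $s,t\ge-2B$, the mean value theorem gives $(e^s-e^t)(s-t)\ge e^{-2B}(s-t)^2$. Using $\delta\perp\mathbf 1$ and then this inequality on each edge, we get

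$$
\lambda\|\delta\|_2^2\le\sum_{ij}X_{ij}(\alpha_i-\beta_j)^2
\le e^{2B}\sum_{ij}(\hat\Lambda_{ij}-\Lambda^*_{ij})(\alpha_i-\beta_j)
=e^{2B}\langle\xi,\delta\rangle .
$$

By Cauchy–Schwarz, $\|\delta\|_2\le e^{2B}\|\xi\|_2/\lambda$ on $\mathcal B$. Unconditionally, each $p_i$ and $q_j$ is Poisson, with variance equal to its mean, so $\mathbb E\|\xi\|_2^2=2\kappa$. Squaring and taking expectations gives the bound. ∎
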